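# The Multiplicity of the Root of the Iri-Imai Value-Estimation Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value-estimation approach of Lam, Li and Zhang finds the optimal value $\theta^*$ of a convex program with $m$ constraints as the root of a function $\psi$, obtained by minimizing the Iri-Imai barrier with exponent $m+h$. This root is degenerate. We determine its multiplicity, $\lim_{\theta\uparrow\theta^*}\log\psi(\theta)/\log(\theta^*-\theta)$, for every program with $C^\infty$ convex data, a Slater point and a bounded feasible set. The limit always exists and equals $m+h-\sum_i 1/k_i$, where each $k_i$ is 1, an even integer or infinity. Every such value occurs. The number $1/k_i$ is the exponent of the $i$th slack along the central path. No analyticity, strict complementarity, growth condition or uniqueness is assumed. As a consequence, the optimal value of every such program can be found R-superlinearly in the number of exact barrier minimizations. For $C^k$ data with $k$ finite, no deterministic scheme that sees the objective only through these minimizations has this guarantee.

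**Keywords:** Constrained Convex Optimization, Iri-Imai Barrier, Value Estimation, Central Path, Superlinear Convergence.

## 1 Introduction

We study the convex program

$$
\begin{array}{lll}
(P) & \text{minimize} & f(x)\\
& \text{subject to} & g_i(x)\le 0,\quad i=1,\dots,m,\\
&& x\in\Re^n,
\end{array}
$$

with optimal value $\theta^*$. Iri and Imai [6] introduced a multiplicative barrier for linear programs, and Zhang [15] carried their method over to a class of smooth convex programs. To dispense with prior knowledge of $\theta^*$, Lam, Li and Zhang [7] defined, for a fixed $h>1$, the *value-estimation function*

$$
\psi(\theta):=\inf_{x:\ g_i(x)<0\ \forall i}\Phi_\theta(x),\qquad \Phi_\theta(x):=\frac{(f(x)-\theta)^{m+h}}{\prod_{i=1}^m(-g_i(x))},\qquad \theta\le\theta^*.
$$

They showed that $\psi$ is convex with unique root $\theta^*$, and located the root by bisection. Their experiments with Newton updates gave no superlinear convergence, which they attributed to the vanishing of $\psi'$ at $\theta^*$. This raises a question: *does the root have a multiplicity, and which numbers can it be?*

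The question concerns the slacks on the central path as the barrier parameter $\mu$ tends to zero. In linear programming each slack has order $\mu$ or $1$; see Adler and Monteiro [1]. Convex quadratic programming adds the order $\sqrt\mu$; see Illés, Peng, Roos and Terlaky [5]. Wright and Orban [13] treat degenerate nonlinear programs under second-order sufficient conditions. For semialgebraic problems, Puiseux expansions show that the exponents exist and are rational. Basu and Mohammad-Nezhad [2] bound the convergence rate of the path in semidefinite programming, and Mohammad-Nezhad, Sampourmahani and Terlaky [8] use such expansions to obtain superlinear convergence under a predictor regularity condition. One-sided estimates follow from the Hölder error bounds of Wang and Pang [12] for convex quadratics and of Yi, Li and Pong [14] for convex polynomials. For general $C^\infty$ data there is neither a Puiseux expansion nor a Hölder error bound, and the path can oscillate with infinite variation; see Gilbert, Gonzaga and Karas [3].

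Our main result is that the exponents nevertheless exist and take very few values. For $C^\infty$ convex data with a Slater point and a bounded feasible set, the $i$th slack is $\mu^{1/k_i+o(1)}$ with $k_i\in\{1,2,4,6,\dots\}\cup\{\infty\}$, and the root of $\psi$ has multiplicity

$$
r=m+h-\sum_{i=1}^m\frac1{k_i}.
$$

For example, the only multiplicities below $h+1$ are $h,\ h+\frac12,\ h+\frac34,\ h+\frac56,\dots$. We also show that the Newton step for $\psi$, multiplied by $r$, is asymptotically exact on almost all scales, although not always on all scales. This suffices for an R-superlinear update of $\theta$ when the barrier is minimized exactly.

Two ingredients have clear precedents. Lemma 2.2 adapts Schulz's analysis [10] of convex functions of finite type so as to allow flat directions. Our ordering of the constraints resembles the decompositions in [12, 14], but it records orders of vanishing direction by direction, which yields two-sided estimates.

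Section 2 determines the multiplicity. Section 3 gives the superlinear update and shows that finitely many derivatives do not suffice. Section 4 contains examples and conclusions.

## 2 The multiplicity of the root

### 2.1 Formulation and preliminaries

The following assumptions hold throughout, except where $C^k$ data are explicitly considered.

**Assumption 1** The functions $f,g_1,\dots,g_m$ are convex and $C^\infty$ on $\Re^n$.

**Assumption 2** Some point satisfies all the constraints strictly.

**Assumption 3** The feasible set $\mathcal F$ is bounded.

Put $p:=m+h$, $g_0:=f-\theta^*$, and $s_i:=-g_i$ for $i\ge1$. Let $K_\epsilon:=\{x\in\mathcal F\mid g_0(x)\le\epsilon\}$, so that $K_0$ is the optimal set. The letters $c,C$ denote positive constants that may depend on the problem, and $1/\infty=0$. For $\mu>0$ define

$$
V(\mu):=\min_x\Big\{\frac{g_0(x)}\mu-\sum_{i=1}^m\log s_i(x)\Big\},\qquad \gamma(\mu):=\frac{g_0(x_\mu)}\mu ,
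$$

where $x_\mu$ is any minimizer. Since the logarithm is strictly concave, the values $s_i(x_\mu)$, and hence $\gamma(\mu)$, do not depend on this choice. For $\theta<\theta^*$, let $x(\theta)$ be a minimizer of $\Phi_\theta$ and put

$$
\mu(\theta):=\big(f(x(\theta))-\theta\big)/p .
$$

In the setting of [7] one has $\psi'=-\psi/\mu(\theta)$, so we call $\theta\mapsto\theta+\mu(\theta)$ the *Newton update*. The first lemma collects standard facts.

**Lemma 2.1**

(a) *$0\le\gamma(\mu)\le m$, and $s_i(y)\le(m+1)s_i(x_\mu)$ for all $y\in K_\mu$.*

(b) *$V(e^{-a}\mu)-V(\mu)\le(e^a-1)\gamma(\mu)$ for all real $a$. The function $\tau\mapsto V(e^{-\tau})$ is Lipschitz.*

(c) *For $\theta<\theta^*$ and $\mu=\mu(\theta)$,*

$$
\theta^*-\theta=(p-\gamma(\mu))\mu,\qquad \log\psi(\theta)=p\log(p\mu)+V(\mu)-\gamma(\mu).\tag{1}
$$

**Proof.** Stationarity at $x_\mu$ and the gradient inequality give

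$$
\gamma(\mu)+\sum_{i=1}^m\frac{s_i(y)}{s_i(x_\mu)}\le m+\frac{g_0(y)}\mu\qquad(y\in\mathcal F),
$$

which implies (a). The inequality in (b) follows by using $x_\mu$ as a test point. The function $V(e^{-\tau})$ is nondecreasing, and subdividing an interval shows that its slope is at most $m$. For (c), the stationarity condition for $\log\Phi_\theta$ at $x(\theta)$ says that $x(\theta)$ attains $V(\mu)$. □

We shall use anisotropic scalings. Fix a basis $u_1,\dots,u_n$ and weights $w_l\ge0$. Let $W$ and $Y$ be the spans of the basis vectors of positive and of zero weight, respectively. Write $t^wz:=\sum_l t^{w_l}z_lu_l$.

A smooth function $F$ *has weight at least $\alpha$* if every monomial $x^\beta$ in its Taylor series at $0$, in this basis, satisfies $w\cdot\beta\ge\alpha$. Its *principal part* $P$ is then the sum of the Taylor terms of $F|_W$ of weight exactly $\alpha$. By Taylor's theorem, uniformly for bounded $z\in W$,

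$$
F(t^wz)=t^\alpha\big(P(z)+o(1)\big)\qquad(t\downarrow0).\tag{2}
$$

Differentiation along $Y$ does not lower weights, so $\nabla F(t^wz)^{\rm T}y=O(t^\alpha\|y\|)$ for $y\in Y$. If $F$ is convex, the gradient inequality at $t^wz$ therefore gives, with the same uniformity,

$$
F(t^wz+y)\ge t^\alpha\big(P(z)-o(1)\big)\qquad(t\downarrow0,\ y\to0,\ y\in Y).\tag{3}
$$

No relation between the sizes of $t$ and $y$ is required in (3).

**Lemma 2.2** *Let $R\ge0$ be convex and $C^\infty$ on $\Re^n$, with $R(0)=0$. Let $\operatorname{ord}(v)\in\{2,4,\dots\}\cup\{\infty\}$ be the order of vanishing of $t\mapsto R(tv)$ at $0$.*

(a) *For real $j\ge1$, the set $E_j:=\{v\mid\operatorname{ord}(v)>j\}$ is a linear subspace.*

(b) *Suppose that $w_l\operatorname{ord}(u_l)\ge\alpha$ whenever $w_l>0$, and $\operatorname{ord}(u_l)=\infty$ whenever $w_l=0$. Then $R$ has weight at least $\alpha$.*

(c) *For each $j\ge 1$, we have $\operatorname{dist}(x,E_j)\le CR(x)^{1/j}$ on every bounded set.*

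**Proof.** (a) Use $R(t(u+v))\le\frac12R(2tu)+\frac12R(2tv)$.

(b) Replace the zero weights by $\zeta>0$, and call the new weights $w'$. For every $z\in\Re^n$,

$$
0\le R(t^{w'}z)\le\frac1n\sum_l R(nt^{w'_l}z_lu_l)=O(t^\alpha).
$$

If the least $w'$-weight of a Taylor monomial were $\alpha'<\alpha$, then $t^{-\alpha'}R(t^{w'}z)$ would tend to a nonzero polynomial, contradicting this bound. Now let $\zeta\downarrow0$.

(c) Choose a basis such that each $E_j$ is spanned by the basis vectors it contains, and put $w_l=1/\operatorname{ord}(u_l)$. By (b), $R$ has weight at least 1. By (2), its principal part $P$ is nonnegative and convex on $W$.

The zero set of $P$ is convex and contains $0$. It is a subspace, because a polynomial that vanishes on a segment vanishes on the whole line. It is also invariant under the diagonal map $2^w$. If it were nontrivial, it would contain a nonzero combination $v$ of basis vectors of one finite order $d$. Then (2) would give $R(t^{1/d}v)=o(t)$, so $v\in E_d$, contrary to the choice of basis. Hence $P>0$ on $W\setminus\{0\}$.

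Any $x\notin Y$ near $0$ can be written as $t^wz+y$, with $z\in W$, $\max_l|z_l|=1$, and $t$ and $y\in Y$ small. Then $R(x)\ge ct$ by (3), while $\operatorname{dist}(x,E_j)\le Ct^{1/j}$. As $Y\subseteq E_j$, this proves (c) near $0$. It extends to bounded sets because $R(x)\ge R(\lambda x)$ for $0<\lambda\le1$. □

### 2.2 The index of a constraint

Fix an optimal solution and move it to the origin. Let $A:=\{i\ge0\mid g_i(0)=0\}$, which contains $0$. For $i\in A$ write $g_i=\ell_i+R_i$, where $\ell_i(x):=\nabla g_i(0)^{\rm T}x$. Lemma 2.2 applies to $R_i$, and we denote its order function by $\operatorname{ord}_i$.

We assign *indices* $k_i$ in stages $k=1,2,\dots$. At stage $k$, form

$$
\mathcal C_k:=\{v\mid \ell_i(v)\le0\text{ for all }i\in A,\ \ k_i\operatorname{ord}_i(v)>k\text{ for all }i\text{ with }k_i<k\}.
$$

Then set $k_i:=k$ for every $i\in A$ that has no index yet and for which $\ell_i$ vanishes on $\mathcal C_k$. All constraints that never receive an index, including those outside $A$, get $k_i:=\infty$.

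By Lemma 2.2(a), $\mathcal C_k$ is the intersection of $\mathcal C_1$ with a subspace that decreases with $k$. Thus the $\mathcal C_k$ are polyhedral cones, eventually equal to one cone $\mathcal C_\infty$. The KKT conditions give $\ell_0\ge0$ on $\mathcal C_1$, so $k_0=1$. Put $L_0:=\Re^n$ and $L_k:=\operatorname{span}\mathcal C_k$. Then

$$
k_i\operatorname{ord}_i(v)\ge k\qquad\text{for }v\in L_{k-1}\text{ and }k_i<\infty.\tag{4}
$$

Indeed, for $k_i<k-1$ this follows from the definition and Lemma 2.2(a). Otherwise $k_i\operatorname{ord}_i(v)\ge2k_i\ge k$.

**Lemma 2.3** *The following statements hold for $0<\epsilon\le1$, with constants independent of $\epsilon$.*

(a) *For every $k\ge 1$ and $x\in K_\epsilon$, $\operatorname{dist}(x,L_k)\le C\epsilon^{1/k}$. If $k_i=k$, then also $|\ell_i(x)|+R_i(x)\le C\epsilon^{1/k}$.*

(b) *For every integer $N\ge1$ there are points $y_\epsilon\in K_\epsilon$ with $s_i(y_\epsilon)\ge c\,\epsilon^{1/\min\{k_i,N\}}$ for $i=1,\dots,m$.*

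**Proof.** (a) We use induction on $k$. For $i\in A$ we have $\ell_i(x)\le g_i(x)\le\epsilon$. For $k_i<k$, the induction hypothesis and Lemma 2.2(c), with $j=k/k_i$, place $x$ within $C\epsilon^{1/k}$ of the subspace $\{v\mid k_i\operatorname{ord}_i(v)>k\}$.

By Hoffman's theorem [4], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints. Hence $\operatorname{dist}(x,\mathcal C_k)\le C\epsilon^{1/k}$. If $k_i=k$, it follows that $|\ell_i(x)|\le C\epsilon^{1/k}$ and $R_i(x)=g_i(x)-\ell_i(x)\le C\epsilon^{1/k}$.

(b) Let $v_0$ be a Slater point, and let $v_k$ lie in the relative interior of $\mathcal C_k$ for $k\ge1$. For $0<\delta\le1$ put

$$
y_\epsilon:=\delta\sum_{k=1}^N\epsilon^{1/k}v_{k-1}.
$$

Let $i\in A$ and $q:=\min\{k_i,N\}$. For $k\le N$ we have $\operatorname{ord}_i(v_{k-1})\ge\max\{2,k/q\}$. This follows from (4) if $q=k_i$, and is trivial if $q=N$. Therefore

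$$
R_i(y_\epsilon)\le\frac1N\sum_{k=1}^NR_i(N\delta\epsilon^{1/k}v_{k-1})\le C\delta^2\epsilon^{1/q}.
$$

If $i\ne0$, then $\ell_i(v_{k-1})\le0$ for all $k$. Moreover $\ell_i(v_{q-1})<0$, because either $q=1$, or $\ell_i$ is nonpositive and not identically zero on $\mathcal C_{q-1}$. Thus $\ell_i(y_\epsilon)\le-c\delta\epsilon^{1/q}$. For the objective, $\ell_0(y_\epsilon)=\delta\epsilon\ell_0(v_0)$. For $i\notin A$, $s_i$ is bounded below by a positive constant near $0$. A sufficiently small fixed $\delta$ gives the claim. □

**Theorem 2.4** *Under Assumptions 1–3, the following statements hold.*

(a) *If $k_i<\infty$, then $c\mu^{1/k_i}\le s_i(x_\mu)\le C\mu^{1/k_i}$ for small $\mu$. If $k_i=\infty$, then $s_i(x_\mu)=\mu^{o(1)}$ as $\mu\downarrow0$. In particular, the indices do not depend on the chosen optimal solution.*

(b) *Every finite index is 1 or even. If the data are polynomials of degree at most $d$, every finite index is a product of at most $\min\{m,n\}$ even integers not exceeding $d$.*

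**Proof.** (a) Since $x_\mu\in K_{m\mu}$, the upper bounds follow from Lemma 2.3(a) and the boundedness of $\mathcal F$. The lower bounds follow from Lemma 2.1(a) and Lemma 2.3(b), with $N$ arbitrarily large.

(b) If $1<k_i=k<\infty$, then $\dim L_k<\dim L_{k-1}$, so there is $v\in\mathcal C_{k-1}\setminus\mathcal C_k$. For some $j\in A$ with $k_j<k$ we have $k_j\operatorname{ord}_j(v)\le k$. By (4),

$$
k_i=k_j\operatorname{ord}_j(v),
$$

which is even. Repeat the argument with $k_j$ until the index 1 is reached. Each step uses a different constraint and a different drop in dimension, so there are at most $\min\{m,n\}$ steps. For polynomial data, every finite order is at most $d$. □

### 2.3 The value-estimation function near its root

Let $I:=\{i\ge1\mid k_i<\infty\}$ and $J:=\{i\mid k_i=\infty\}$. Define

$$
\kappa:=\sum_{i\in I}\frac1{k_i},\qquad r:=p-\kappa,\qquad U(\tau):=V(e^{-\tau})-\kappa\tau,\qquad B_J(x):=-\sum_{i\in J}\log s_i(x).
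$$

With $\mu=e^{-\tau}$ we have

$$
U(\tau)=\min_x\Big\{\frac{g_0(x)}\mu-\sum_{i\in I}\log\frac{s_i(x)}{\mu^{1/k_i}}+B_J(x)\Big\}.\tag{5}
$$

By Theorem 2.4, $U(\tau)=B_J(x_\mu)+O(1)=o(\tau)$ as $\tau\to\infty$. Call a constraint *flat* if its index is infinite although it is active on the whole optimal set. The next lemma shows that $U$ is nearly monotone over long distances, even when flat constraints are present.

**Lemma 2.5**

(a) *If some constraint is flat, then $U(\tau)\to\infty$. Otherwise $U(\tau)$ has a finite limit.*

(b) *The quantity $\delta(b):=\limsup_{\tau\to\infty}\max\{U(\tau-b)-U(\tau),0\}$ tends to $0$ as $b\to\infty$.*

**Proof.** We begin with a construction used in both parts. Given $\tau_\nu\to\infty$, put $\mu_\nu:=e^{-\tau_\nu}$ and $x_\nu:=x_{\mu_\nu}$. Pass to a subsequence along which $x_\nu$ converges to an optimal solution, and take this solution as the origin in Subsection 2.2.

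Choose a basis such that each $L_k$ is spanned by the basis vectors it contains. Give $u_l$ the weight $1/k$ if $u_l\in L_{k-1}\setminus L_k$, and the weight $0$ if it lies in every $L_k$.

Let $i\in I\cup\{0\}$. By (4) and Lemma 2.2(b), $R_i$ has weight at least $1/k_i$. So does $\ell_i$, since it vanishes on $L_{k_i}$. Let $G_i$ be the corresponding principal part of $g_i$.

Write $x_\nu=\mu_\nu^wz_\nu+y_\nu$ with $z_\nu\in W$ and $y_\nu\in Y$. Then $y_\nu\to0$, and $z_\nu$ is bounded by Lemma 2.3(a). We may assume that $z_\nu\to\bar z$. By (3),

$$
\mu_\nu^{-1/k_i}g_i(x_\nu)\ge G_i(\bar z)-o(1).
$$

Theorem 2.4(a) now shows that $G_i(\bar z)<0$ for $i\in I$. Setting $H:=G_0(\bar z)-\sum_{i\in I}\log(-G_i(\bar z))$, we obtain

$$
U(\tau_\nu)\ge H+B_J(x_\nu)-o(1).\tag{6}
$$

(a) All cluster points of $x_\mu$ as $\mu\downarrow 0$ are optimal. Thus the slack of a flat constraint tends to zero, and $U\to\infty$.

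If no constraint is flat, Lemma 2.1(a) bounds $s_i(x_\mu)$ away from zero for $i\in J$. Apply the construction to a sequence realizing $\liminf U$. Then $B_J(x_\nu)\to B_J(0)<\infty$. By (2), the point $\mu^w\bar z$ is strictly feasible for all small $\mu$. Inserting it in (5) and using (6) gives

$$
\limsup U\le H+B_J(0)\le\liminf U.
$$

(b) Suppose not. Then there are $\delta_0>0$, $b_\nu\to\infty$ and $\tau_\nu\ge2b_\nu$ with

$$
U(\tau_\nu-b_\nu)\ge U(\tau_\nu)+\delta_0.\tag{7}
$$

Apply the construction to $\tau_\nu$. Put $\lambda_\nu:=e^{b_\nu}\mu_\nu\le\sqrt{\mu_\nu}$, fix $\eta\in(0,1)$, and consider the test points

$$
\tilde x_\nu:=(1-\eta)x_\nu+\lambda_\nu^w\bar z .
$$

Let $i\in I\cup\{0\}$ and $\alpha:=1/k_i$. Expand $g_i$ about $(1-\eta)x_\nu$ in the directions of $W$, to a fixed and sufficiently high order. The Taylor coefficients $c_{\beta\nu}$ converge to those at the origin. Hence, for both $t=\mu_\nu$ and $t=\lambda_\nu$, uniformly for bounded $z\in W$,

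$$
t^{-\alpha}g_i\big((1-\eta)x_\nu+t^wz\big)=\sum_{w\cdot\beta<\alpha}c_{\beta\nu}t^{w\cdot\beta-\alpha}z^\beta+G_i(z)+o(1).\tag{8}
$$

For $t=\mu_\nu$ the left side is bounded. Indeed, convexity gives

$$
\ell_i\big((1-\eta)x_\nu+\mu_\nu^wz\big)\le g_i\big((1-\eta)x_\nu+\mu_\nu^wz\big)\le(1-\eta)g_i(x_\nu)+\eta\, g_i(\mu_\nu^wz/\eta),
$$

and both outer terms are $O(\mu_\nu^\alpha)$ by Lemma 2.3(a) and (2).

Polynomials of bounded degree that are uniformly bounded on a ball have bounded coefficients. So the numbers $c_{\beta\nu}\mu_\nu^{w\cdot\beta-\alpha}$ in (8) are bounded. Passing to $t=\lambda_\nu$ multiplies them by $e^{b_\nu(w\cdot\beta-\alpha)}$, which tends to $0$. Consequently

$$
\lambda_\nu^{-1/k_i}g_i(\tilde x_\nu)\to G_i(\bar z)\qquad(i\in I\cup\{0\}).
$$

For $i\in J$, concavity gives $s_i((1-\eta)x_\nu)\ge(1-\eta)s_i(x_\nu)$. The displacement $\lambda_\nu^w\bar z$ is $O(\mu_\nu^c)$ for some $c>0$, whereas $s_i(x_\nu)=\mu_\nu^{o(1)}$. Thus $s_i(\tilde x_\nu)\ge(1-\eta-o(1))s_i(x_\nu)$.

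It follows that $\tilde x_\nu$ is strictly feasible for large $\nu$. By (5) and (6),

$$
U(\tau_\nu-b_\nu)\le H+B_J(x_\nu)-m\log(1-\eta)+o(1)\le U(\tau_\nu)-m\log(1-\eta)+o(1).
$$

For small $\eta$ this contradicts (7). □

We can now prove the main theorem. By (1), $p-\gamma(\mu(\theta))$ is the factor by which the Newton step must be stretched to land exactly on $\theta^*$. This factor is close to $r$ precisely when $\gamma$ is close to $\kappa$.

**Theorem 2.6** *Suppose that Assumptions 1–3 hold, and let $r=m+h-\sum_{i=1}^m1/k_i$.*

(a) *$\displaystyle\lim_{\theta\uparrow\theta^*}\frac{\log\psi(\theta)}{\log(\theta^*-\theta)}=r$.*

(b) *As $\theta\uparrow\theta^*$, the ratio $\psi(\theta)/(\theta^*-\theta)^r$ has a limit in $(0,\infty]$. The limit is finite if and only if no constraint is flat, and in that case $\gamma(\mu)\to\kappa$ as $\mu\downarrow0$. Programs with real analytic data have no flat constraints.*

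(c) *For every $\eta>0$, the integers $l\ge0$ such that $|\gamma(e^{-\tau})-\kappa|>\eta$ for some $\tau\in[l,l+1]$ form a set of density zero.*

**Proof.** With $\mu=\mu(\theta)=e^{-\tau}$ and $\gamma=\gamma(\mu)\in[0,m]$, equation (1) gives

$$
\log\frac{\psi(\theta)}{(\theta^*-\theta)^r}=U(\tau)+p\log p-\gamma-r\log(p-\gamma).\tag{9}
$$

Since $U=o(\tau)$ and $\log(\theta^*-\theta)=-\tau+O(1)$, part (a) follows.

Put $\Delta_a(\tau):=U(\tau+a)-U(\tau)$. Lemma 2.1(b), applied with $a$ and $-a$, gives for $a>0$

$$
\frac{\kappa a+\Delta_a(\tau)}{e^a-1}\le\gamma(e^{-\tau})\le\frac{\kappa a+\Delta_a(\tau-a)}{1-e^{-a}}.\tag{10}
$$

If $U$ has a finite limit, let $\tau\to\infty$ and then $a\downarrow0$ to get $\gamma\to\kappa$. The first two assertions of (b) now follow from (9) and Lemma 2.5(a).

For analytic data, take $v$ in the relative interior of $\mathcal C_\infty$. If $k_i<\infty$, then $\ell_i(v)=0$ and $\operatorname{ord}_i(v)=\infty$, so $g_i(tv)\equiv0$. If $i\in A\cap J$, then $\ell_i(v)<0$. For small $t>0$, the point $tv$ is therefore optimal and all constraints in $J$ are inactive there. This completes (b).

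For (c), write $\mathcal M[F]:=\limsup_{T\to\infty}T^{-1}\int_0^T|F(\tau)|\,d\tau$. Since $U=o(\tau)$, the average of $\Delta_b$ over $[0,T]$ tends to zero for each fixed $b>0$. The identity $|\Delta_b|=\Delta_b+2\max\{-\Delta_b,0\}$ then gives $\mathcal M[\Delta_b]\le2\delta(b)$. Because $\Delta_a(\tau)=\Delta_{a+b}(\tau)-\Delta_b(\tau+a)$, we get

$$
\mathcal M[\Delta_a]\le2\delta(a+b)+2\delta(b).
$$

Letting $b\to\infty$ and using Lemma 2.5(b) shows that $\mathcal M[\Delta_a]=0$ for every $a>0$.

The function $\Delta_a$ is Lipschitz. Hence the intervals $[l,l+1]$ on which $|\Delta_a|$ somewhere exceeds a given positive number have density zero. The same holds for $\Delta_a(\cdot-a)$. Now apply (10) with $a$ small. □

## 3 Consequences for value estimation

### 3.1 A superlinear update

We keep the two-level framework of [7] and treat the lower level as exact. A *call* at $\theta$ either reports that $\theta\ge\theta^*$, or returns $x(\theta)$, $f(x(\theta))$ and $\psi(\theta)$.

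Multiplying a Newton step by the multiplicity goes back to Schröder [9], and estimating the multiplicity by a ratio of logarithms is also classical; see Traub [11]. Here the estimate has no known rate of convergence, and the stretched step can be inaccurate on infinitely many scales. We therefore subtract a margin, which is halved after each success and doubled after each failure.

**Algorithm VEM (Value Estimation with Multiplicity)**

The input is a strict lower bound $\theta_0<\theta^*$.

**Step 0.** Call at $\theta_0$. Set $\theta^u:=f(x(\theta_0))$, $q_0:=0$ and $j:=0$.

**Step 1.** *Prediction.* Let $\mu_j:=\mu(\theta_j)$. Let $r_j$ be the point of $[h,p]$ nearest to $\log\psi(\theta_j)/\log\mu_j$, with $r_j:=h$ if $\mu_j=1$. Call at

$$
\hat\theta:=\theta_j+\max\{1,\ r_j-p2^{-q_j}\}\,\mu_j .
$$

**Step 2.** *Updating Rule.* If $\hat\theta<\theta^*$ (a *success*), set $\theta':=\hat\theta$ and $q_{j+1}:=q_j+1$. Otherwise set $\theta':=\theta_j+\mu_j$ and $q_{j+1}:=q_j-1$, and call at $\theta'$.

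**Step 3.** *Safeguard.* Call at the midpoint of $[\theta',\theta^u]$. If it is below $\theta^*$, take it as $\theta_{j+1}$. Otherwise take it as the new $\theta^u$ and set $\theta_{j+1}:=\theta'$. Increase $j$ by one and go to Step 1.

Each round uses at most three calls and at least halves the bracket $[\theta_j,\theta^u]$.

**Theorem 3.1** *Suppose that Assumptions 1–3 hold, the calls are exact, and $\theta_0<\theta^*$.*

(a) *The Newton updates $\theta_{j+1}=\theta_j+\mu(\theta_j)$ satisfy $(\theta^*-\theta_N)^{1/N}\to1-1/r$.*

(b) *Algorithm VEM satisfies $(\theta^*-\theta_N)^{1/N}\to0$ and $(f(x(\theta_N))-\theta^*)^{1/N}\to0$.*

**Proof.** Put $\epsilon_j:=\theta^*-\theta_j$, $\mu_j:=\mu(\theta_j)$, $\gamma_j:=\gamma(\mu_j)$ and $T_N:=\log(1/\epsilon_N)$. By (1), $h\mu_j\le\epsilon_j\le p\mu_j$. Since $h>1$, a Newton update stays below $\theta^*$, and both schemes satisfy $0<\epsilon_{j+1}\le(1-1/p)\epsilon_j$.

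Thus each unit interval contains a bounded number of the values $\log(1/\mu_j)$. For $j<N$ these values are at most $T_N+\log p$. By Theorem 2.6(c), for every $\eta>0$,

$$
\#\{j<N\mid|\gamma_j-\kappa|>\eta\}=o(T_N).\tag{11}
$$

(a) Here $\epsilon_{j+1}/\epsilon_j=1-1/(p-\gamma_j)$ lies in $[1-1/h,\,1-1/p]$, so $T_N=O(N)$. Average the logarithms of these ratios and use (11).

(b) Fix an integer $q$ with $\eta:=p2^{-q}<1/2$. Call round $j$ *good* if $|r_j-(p-\gamma_j)|<\eta$, and *bad* otherwise. By Theorem 2.6(a), $r_j\to r$. By (11), the number $b_N$ of bad rounds among the first $N$ is $o(T_N)$.

If $q_j=0$, the prediction is a Newton update and succeeds. Hence $q_j\ge0$ throughout, and at least $N/2$ of the first $N$ rounds succeed.

By (1), every good round with $q_j\le q$ succeeds. The quantity $\min\{q_j,q\}$ rises by one at each success with $q_j<q$. It falls, by one, only at failures with $q_j\le q$, and these are bad rounds. So at most $q+b_N$ successes have $q_j<q$.

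At least $N/2-q-2b_N$ rounds are therefore good successes with $q_j\ge q$. In each of them,

$$
\epsilon_{j+1}\le\big(p-\gamma_j-r_j+p2^{-q_j}\big)\mu_j\le2\eta\mu_j\le2\eta\,\epsilon_j .
$$

It follows that

$$
T_N-T_0\ge\big(N/2-q-o(T_N)\big)\log\frac1{2\eta},
$$

so $\liminf T_N/N\ge\frac12\log\frac1{2\eta}$. Letting $q\to\infty$ gives $T_N/N\to\infty$. Finally, $f(x(\theta_N))-\theta^*=\gamma_N\mu_N\le m\epsilon_N/h$. □

### 3.2 Finitely many derivatives

We show that Theorem 3.1(b) needs infinite differentiability, and that no rate can be added to it. An *upper-level scheme* is a deterministic rule that chooses trial values $t_1,t_2,\dots$. It knows the constraints, but learns about $f$ only from the replies to its earlier calls.

**Theorem 3.2** *Fix $h>1$ and an upper-level scheme. Consider problems with $n=1$, $g_1(x)=-x$ and $g_2(x)=x-1$.*

(a) *For every integer $k\ge2$ there are a convex $f\in C^k$ and $\rho>0$ such that $|t_N-\theta^*|\ge\rho^N$ for all $N$.*

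(b) *For every positive sequence $\rho_N\to0$ there is a convex $f\in C^\infty$ such that $|t_N-\theta^*|\ge\rho_N^N$ for all large $N$.*

*Both statements remain true if a call at $\theta<\theta^*$ also reveals $f$ on $[x(\theta)/2,\infty)$.*

**Proof.** Choose a smooth $\chi:\Re\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Choose a smooth $\sigma$ that vanishes on $(-\infty,\frac12]$, with $\sigma''$ compactly supported and $\sigma''\ge|\chi''|$. Let $0<a_{j+1}\le a_j/4$ for $j\ge1$. For a binary sequence $\omega$, define

$$
f_\omega(x):=\sum_{j\ge1}a_j\big[\sigma(2^jx)+\omega_j\chi(2^jx)\big].
$$

Each term is convex and constant on a left half-line, hence nondecreasing. The optimal value is $\theta^*_\omega=\sum_j\omega_ja_j$. Moreover, $f_\omega\in C^k$ whenever $\sum_ja_j2^{jk}<\infty$. Both choices of $a_j$ below satisfy this with $k\ge2$.

*Claim.* There is an integer $D\ge1$, depending only on $p$ and $\sigma$, with the following property. If $|\theta-\theta^*_\omega|\ge a_j/3$, then the reply at $\theta$ is the same for all $\omega'$ that agree with $\omega$ in the first $j+D$ places.

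Indeed, $|\theta^*_{\omega'}-\theta^*_\omega|<a_j/3$, so $\theta$ lies on the same side of both optimal values. Suppose it lies below them. Let $x=x(\theta)$ for $f_\omega$, and define $l\ge0$ by $2^{-l-1}<x\le2^{-l}$. If $l\ge2$, stationarity gives

$$
\frac{pxf_\omega'(x)}{f_\omega(x)-\theta}=1-\frac x{1-x}\ge\frac12.
$$

Using convexity and the linear growth of $\sigma$, we obtain

$$
\frac{a_j}{6p}\le xf_\omega'(x)\le f_\omega(2x)-f_\omega(0)\le\sum_{i\ge l-1}a_i\,\sigma(2^{i+1-l})\le Ca_{l-1},
$$

where $C$ depends only on $\sigma$. Hence in all cases $l\le j+D-2$ for a suitable $D$. The terms $\chi(2^i\,\cdot)$ with $i>j+D$ vanish on $[x/2,\infty)$, so $f_{\omega'}=f_\omega$ there. Thus $x$ is also stationary for the barrier $\Phi_\theta$ of $f_{\omega'}$. That barrier is strictly convex by [7, Lemma 2.1(a)], since $\theta<\theta^*_{\omega'}$ and the constraint gradients span $\Re$. So $x$ is its unique minimizer, which proves the claim.

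We now choose $\omega$ in blocks of length $D+1$. Suppose that the first $N-1$ blocks are fixed and determine the first $N-1$ replies. They then determine $t_N$. Let $j$ be the next free position. The optimal values compatible with $\omega_j=0$ and with $\omega_j=1$ lie in two intervals at distance at least $2a_j/3$. Choose $\omega_j$ so that its interval is at distance at least $a_j/3$ from $t_N$, and set the next $D$ digits to zero. By the claim, the $N$th reply is now determined. The resulting $\omega$ satisfies

$$
|t_N-\theta^*_\omega|\ge\tfrac13a_{(D+1)N}\qquad\text{for all }N.
$$

For (a), take $a_j=2^{-(k+1)j}$. For (b), we may assume that $\rho_N$ is nonincreasing. Take $a_j=b_j^j$, where

$$
b_j:=\min\big\{\tfrac14,\ (2\rho_{\lceil j/(D+1)\rceil})^{1/(D+1)}\big\}.
$$

Since $b_j\to0$, we have $f_\omega\in C^\infty$. Also $a_{(D+1)N}=(2\rho_N)^N$ for large $N$. □

## 4 Examples and conclusions

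Four examples delimit the results of Section 2.

**Example 1:** *All indices occur.* Given $k_1,\dots,k_m\in\{1,2,4,6,\dots\}\cup\{\infty\}$, let $n=m$ and

$$
g_i(x)=x_i^2-x_i,\qquad f(x)=\sum_{k_i<\infty}x_i^{k_i}+\sum_{k_i=\infty}(x_i-\tfrac12)^2 .
$$

On the central path, $x_i\sim(\mu/k_i)^{1/k_i}$ if $k_i<\infty$, and $x_i=\frac12$ otherwise. Theorems 2.4 and 2.6 therefore describe the set of possible multiplicities exactly.

**Example 2:** *Quadratic constraints.* For convex quadratic data, as in the experiments of [7], all finite indices are powers of two, so $r-h$ is a dyadic rational. For instance, minimize $x_1$ subject to $x_2^2\le x_1$, $x_3^2\le x_2$, $x_3\ge0$ and $x_1\le1$. The indices are $1,2,4,\infty$, and $r=h+\frac94$.

**Example 3:** *Exceptional scales occur.* Use the constraints of Theorem 3.2. Let $f=0$ on $(-\infty,0]$, and let $f''$ be a sum of nonzero, nonnegative smooth bumps supported in $[2^{-j^2-1},2^{-j^2}]$, $j\ge1$, small enough that $f\in C^\infty$. Then $g_1$ is flat and $\kappa=0$. Each $x\in(0,\frac12)$ lies on the central path, with

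$$
\gamma=\frac{f(x)}{xf'(x)}\cdot\frac{1-2x}{1-x}.
$$

Since $f$ is affine on $[2^{-(j+1)^2},2^{-j^2-1}]$, we have $\gamma\to1$ along $x=2^{-j^2-1}$. Thus Theorem 2.6(c) cannot be improved to ordinary convergence.

**Example 4:** *Finite smoothness allows other values.* With the same constraints, take $f(x)=|x|^\beta$ for any real $\beta>k\ge2$. Then $f\in C^k$ and $x_\mu\sim(\mu/\beta)^{1/\beta}$. By (1), the multiplicity is $p-1/\beta$, which ranges over an interval.

In conclusion, under Assumptions 1–3 the degeneracy observed in [7] is measured by one number, to which each constraint of finite index contributes a unit fraction. This number gives the exact linear rate of the Newton update. It can also be estimated during the computation, accurately enough for R-superlinear convergence.

The results of Section 3 count exact minimizations of the barrier. Theorem 3.1 does not bound the Newton steps spent at the lower level, and Theorem 3.2 does not restrict methods that may evaluate $f$ at arbitrary points. A bound on the total work, allowing inexact minimizations, remains open.
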